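\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sup}{\overline S}
\newcommand{\Slo}{\underline S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{Depth-Free Generalization Bounds for Regularized Fine-tuning in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning is often regularized by keeping layer $i$ within Frobenius distance $D_i$ of a pre-trained matrix of spectral norm at most $B_i$. Existing generalization bounds for this method multiply a product of norms by a further factor that grows with the depth. We remove this factor. For any depth, any pre-trained weights and any 1-Lipschitz activations, the generalization error of a width-$H$ network fine-tuned on $n$ samples is at most of order
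\[
\Big(\prod_i (B_i+D_i)-\prod_i B_i\Big)\sqrt{\frac{H\log n\,\log\log n}{n}},
\]
and the logarithms disappear when the relative distances have a bounded sum. The proof shows that a large distance budget forces the normalized hidden features to have small covering numbers, even if every weight matrix is well conditioned. We complement this with a lower bound that holds for every minimizer of the training loss. It matches the upper bound up to an absolute constant when the relative distances have a bounded sum. It also shows that the factor $\sqrt{\log n}$ is necessary for deep networks.
\end{abstract}

\section{Introduction}

A pre-trained network usually has far more parameters than the target task has labels, so fine-tuning can overfit. One remedy is to limit how far each layer moves \citep{gouk2021,li2021}. This paper asks how large the generalization error can be under such limits.

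\citet{li2021} study an $L$-layer network of width $H$ whose $i$-th layer stays within Frobenius distance $D_i$ of a pre-trained matrix of spectral norm at most $B_i$. Their main theorem is a PAC-Bayes bound that decays as $n^{-1/4}$. The analyses of \citet{bartlett2017} and \citet{neyshabur2018} give the rate $n^{-1/2}$ up to logarithms. When all layers have the same $B_i$ and $D_i$, the complexity term in all three results contains a factor $L^{3/2}$ on top of the product of norms. Each of them charges every layer separately for its freedom to move. It is natural to expect that these charges must accumulate in some form.

In Section \ref{sec_depth}, we show that they stop accumulating. The relevant quantity is the total relative distance $S=\sum_i D_i/(B_i+D_i)$. After division by the product of norms, our bound grows like $S$ while $S\le1$, then like $\sqrt{S\log S}$, and no longer grows once $S$ reaches $\log(n/H)$. As is customary, we call a bound \emph{depth-free} if the depth enters it only through products of norms. Ours is depth-free, keeps the rate $n^{-1/2}$ up to logarithms, and allows arbitrary pre-trained weights.

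In Section \ref{sec_mem}, we show that the linear phase, the square-root phase and the logarithmic cutoff all occur. We construct fine-tuning problems with purely random labels in which the network memorizes labels at many scales at once.

To summarize, we make three contributions. First, we prove a depth-free generalization bound for regularized fine-tuning, which improves the main theorem of \citet{li2021} and the spectrally-normalized bounds for the same class. Second, we prove a covering bound for the hidden features of every network in this class, which explains why depth stops mattering. Third, we give a lower bound that matches up to logarithmic factors for every choice of $B_i$ and $D_i$, and that rules out a depth-free bound with no logarithm.

\section{Related Work}

Distance from a reference network appears in the bounds of \citet{bartlett2017}, \citet{long2020} and \citet{gouk2021}. The first of these is the strongest earlier result that we know for our setting, and we compare with it after Theorem \ref{thm_upper}. \citet{ju2022} sharpen the theorem of \citet{li2021} using the Hessian of the loss, under the assumption that the activations and the loss have Lipschitz second derivatives. \citet{lixu2026} give bounds in terms of the spectra of the learned features. These two results depend on the trained model and the data, whereas we determine what the constraints alone imply. For two layers with coordinate-wise activations, polynomial dependence on the width can be avoided \citep{daniely2024,magen2023,lei2026}.

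The closest work in aim is that of \citet{golowich2018}, later refined by \citet{sellke2023}. It bounds the norms of the weights themselves and removes the depth at the price of the rate $n^{-1/4}$. We borrow two of its ideas: peeling layers inside an exponential moment, and cutting the network at a nearly one-dimensional layer while treating the remainder as an arbitrary Lipschitz map. There, the cut is made at a weight matrix that is almost of rank one. In fine-tuning no such matrix need exist, since every layer may be close to a multiple of the identity. \citet{marion2023} obtains a depth-free bound with rate $n^{-1/4}$ for residual networks whose weights vary slowly across layers. \citet{shamir2026} proves a width-free bound with rate $n^{-1/4}$ under operator and Frobenius norm constraints, and notes that its proof does not readily extend to nonzero reference matrices.

On the technical side, the chain rule for Gaussian width of \citet{maurer2016} loses a constant factor at each composition. We instead use a lossless comparison of exponential moments. It is a variant of the Sudakov--Fernique inequality, proved by the interpolation in \citet{chatterjee2005}, and is related to the comparison principle of \citet{mourtada2025}. Our lower bound adapts the convex loss of \citet{feldman2016}. It also builds activations by Lipschitz extension from a finite set, as do \citet{daniely2024} and \citet{magen2023}, who showed in this way that general Lipschitz activations force a dependence on the width.

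\section{Preliminaries}\label{sec_setup}

\textbf{Problem setup.} We observe $n$ independent samples $(x_a,y_a)$ from a target distribution on $\R^{d}\times\R$ with $\|x\|_2\le C_1$. For $i=1,\dots,L$, layer $i$ maps $z$ to $\psi_i(W_iz)$, where $W_i\in\R^{d_i\times d_{i-1}}$ and $d_0=d$. We write $f_W$ for the composition of the layers. Each activation $\psi_i:\R^{d_i}\to\R^{d_i}$ is fixed, 1-Lipschitz in the Euclidean norm, and satisfies $\psi_i(0)=0$. These are the properties used in the proof of \citet{li2021}, and $\psi_i$ need not act coordinate-wise. The width is $H=\max_{1\le i\le L}d_i$, which excludes the input dimension.

The pre-trained weights $W_i^{(s)}$ are independent of the sample and satisfy $\|W_i^{(s)}\|_2\le B_i$. Regularized fine-tuning returns a minimizer $\hat W$ of the empirical loss $\hat\cL(f_W)=\frac1n\sum_a\ell(f_W(x_a),y_a)$ over
\[
\cW=\big\{W:\ \|W_i-W_i^{(s)}\|_F\le D_i\ \text{ for } i=1,\dots,L\big\}.
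\]
The expected loss is $\cL(f_W)=\E\,\ell(f_W(x),y)$. We assume that $\ell(\cdot,y)$ is 1-Lipschitz and that $\ell(f_W(x),y)\in[0,C_2]$ for $W\in\cW$. We allow any $B_i,D_i\ge0$ with $B_i+D_i>0$.

\medskip\noindent\textbf{Measures of distance.} Define
\[
P=\prod_{i=1}^L(B_i+D_i),\qquad \Gamma=P-\prod_{i=1}^LB_i,\qquad s_i=\frac{D_i}{B_i+D_i},\qquad S=\sum_{i=1}^Ls_i .
\]
By induction over the layers, fine-tuning moves the output by at most $C_1\Gamma$. Since $\Gamma/P=1-\prod_i(1-s_i)$, we have
\begin{equation}\label{eq_gamma}
\tfrac12P\min\{S,1\}\le\Gamma\le P\min\{S,1\}.
\end{equation}
Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change between lines.

\section{Our Main Results}

We first bound the generalization error uniformly over $\cW$. We then show that minimizers of the training loss can nearly attain this bound.

\subsection{Fine-tuning and depth}\label{sec_depth}

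\begin{theorem}[Depth-free generalization bound for fine-tuning]\label{thm_upper}
In the setting of Section \ref{sec_setup}, let
\[
\Sup=1+\min\big\{S,\ \log(1+n/H)\big\}.
\]
For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $W\in\cW$ satisfies
\begin{equation}\label{eq_upper}
\cL(f_W)\le\hat\cL(f_W)+C\cdot C_1\Gamma\sqrt{\frac{H\,\Sup\,\log(1+\Sup)}{n}}+C_2\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
Moreover, $\E\sup_{W\in\cW}[\cL(f_W)-\hat\cL(f_W)]$ is at most the middle term.
\end{theorem}

\noindent\textit{Relation to prior works.} With the best choice of its free parameter, the bound of \citet{li2021} is of order at least $\sqrt{C_2U}$, where
\[
U=C_1P\Big(\sum_i\frac1{B_i+D_i}\Big)\Big(\sum_iD_i^2\Big)^{1/2}\sqrt{\frac{H\log(4LHC_2)}n}.
\]
It is informative only if $U\le C_2$. The middle term of \eqref{eq_upper} is always $O(C_1PS\sqrt{H/n})$ by \eqref{eq_gamma}, and this is already $O(U)$ for $C_2\ge1$.

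On $\cW$, the $(2,1)$-norm distance used by \citet{bartlett2017} ranges up to $\sqrt HD_i$. Their result therefore gives $C_1P(\sum_is_i^{2/3})^{3/2}\sqrt{H/n}$ times logarithmic factors, and they show that it implies the bound of \citet{neyshabur2018} up to logarithms. Since $(\sum_is_i^{2/3})^{3/2}\ge S$, our bound for $\cW$ is never worse by more than a constant factor. It is better by an unbounded factor as the depth grows; see Table \ref{tab_compare}. This comparison concerns the class $\cW$. For an individual network, the norms in their bound can be smaller than their worst-case values over $\cW$.

\begin{table}[t]
\centering
\caption{Bounds for $\cW$ when $s_i=s$ for all $i$ and $Ls\ge1$. We write $A=C_1P\sqrt{H/n}$, and $\widetilde O$ hides logarithms. The last row holds for $n=H^2$, $s\le1/H$ and $Ls\ge\log H$.}\label{tab_compare}
\medskip
\begin{tabular}{ll}
\toprule
Result & Generalization error\\
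\midrule
\citet{li2021} & $\widetilde O\big(\sqrt{C_2\,A\,L^{3/2}s}\big)$\\
\citet{bartlett2017} & $\widetilde O\big(A\,L^{3/2}s\big)$\\
Theorem \ref{thm_upper} & $O\big(A\sqrt{\log n\,\log\log n}\big)$\\
Theorem \ref{thm_lower} & $\Omega\big(A\sqrt{\log n}\big)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix \ref{app_upper}. It rescales every layer to be a contraction and then combines two facts.

\medskip\noindent\textbf{Slow growth.} We track an exponential moment of the Gaussian process indexed by the possible hidden features of the sample. A fixed contraction cannot increase this moment. A PAC-Bayes-style prior supported on contractions lets us replace the update of layer $i$ by a random contraction, at a cost of about $s_iH$. Balancing the total cost against the initial moment gives growth of order $\sqrt{S\log S}$.

\medskip\noindent\textbf{Collapse of the features.} An update of Frobenius norm $D_i$ can stretch only one direction by the full amount $D_i$. After rescaling, the other directions shrink. We show that once the relative distances sum to $C\log(2/\varepsilon)$, the image of the whole input ball is covered by $O(\varepsilon^{-3/2})$ balls of radius $\varepsilon$, whatever the width. The exponent is below $2$, so even the class of all Lipschitz maps on this image generalizes at the rate $\sqrt{H/n}$. The number of later layers is then irrelevant.

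\subsection{Fine-tuning and memorization}\label{sec_mem}

\begin{theorem}[Lower bound for every minimizer]\label{thm_lower}
Let $n\ge H\ge96$, let $L$, $B_i$, $D_i$ and $C_1$ be arbitrary, and let
\[
\Slo=1+\min\Big\{S,\ \log(n/H),\ \log H,\ \log\frac1{\max_is_i}\Big\}.
\]
Take $d_0=\dots=d_L=H$ and $W_i^{(s)}=B_iI$. There are activations, a convex loss and a target distribution that satisfy the assumptions of Section \ref{sec_setup} with $C_2=2C_1P$, such that every minimizer $\hat W$ satisfies
\[
\E\big[\cL(f_{\hat W})-\hat\cL(f_{\hat W})\big]\ge c\cdot C_1\Gamma\sqrt{\frac{H\,\Slo}n}.
\]
\end{theorem}

The proof is in Appendix \ref{app_lower}. For $n\ge H\ge96$, the two theorems have the following consequences for the worst-case expected generalization error.
\begin{enumerate}
\item For every depth and all $B_i,D_i$, it equals $C_1\Gamma\sqrt{H/n}$ up to a factor $O(\sqrt{\log n\log\log n})$.
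\item If $S=O(1)$, it equals $C_1\Gamma\sqrt{H/n}$ up to a constant factor.
\item If $n\le H^2$ and all $s_i\le H/n$, then $\Slo$ and $\Sup$ are of the same order. The bounds then differ by $O(\sqrt{\log(1+\Sup)})=O(\sqrt{\log\log n})$ for every value of $S$. In particular, no bound of order $C_1\Gamma\sqrt{H/n}$ holds at all depths.
\end{enumerate}

\section{Conclusion}

Under layer-wise distance constraints, the worst-case generalization error of fine-tuning is the largest output displacement $C_1\Gamma$ times $\sqrt{H/n}$, up to logarithms. Depth contributes at most a further factor $\sqrt{\log n\log\log n}$, and it can contribute $\sqrt{\log n}$. We have not closed the gap between these two factors, and we do not know whether the last two terms in the definition of $\Slo$ are needed. The upper bound applies to ReLU networks. The lower bound uses activations that are not coordinate-wise, so it does not establish tightness for ReLU.

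\begin{thebibliography}{99}\small
\bibitem[Bartlett et al.(2017)]{bartlett2017} P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem[Chatterjee(2005)]{chatterjee2005} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem[Daniely and Granot(2024)]{daniely2024} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024.
\bibitem[Douady and Oesterl\'e(1980)]{douady1980} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris}, 1980.
\bibitem[Elias(1954)]{elias1954} P. Elias. Error-free coding. \emph{IRE Transactions on Information Theory}, 1954.
\bibitem[Feldman(2016)]{feldman2016} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
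\bibitem[Golowich et al.(2018)]{golowich2018} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Gouk et al.(2021)]{gouk2021} H. Gouk, T. Hospedales, and M. Pontil. Distance-based regularisation of deep networks for fine-tuning. \emph{ICLR}, 2021.
\bibitem[Ju et al.(2022)]{ju2022} H. Ju, D. Li, and H. R. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. \emph{ICML}, 2022.
\bibitem[Lei and Xie(2026)]{lei2026} Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
\bibitem[Li and Xu(2026)]{lixu2026} S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
\bibitem[Li and Zhang(2021)]{li2021} D. Li and H. R. Zhang. Improved regularization and robustness for fine-tuning in neural networks. \emph{NeurIPS}, 2021.
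\bibitem[Long and Sedghi(2020)]{long2020} P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. \emph{ICLR}, 2020.
\bibitem[Magen and Shamir(2023)]{magen2023} R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem[Marion(2023)]{marion2023} P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. \emph{NeurIPS}, 2023.
\bibitem[Maurer(2016)]{maurer2016} A. Maurer. A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 2016.
\bibitem[Mourtada(2025)]{mourtada2025} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. \emph{Journal of the European Mathematical Society}, 2025.
\bibitem[Neyshabur et al.(2018)]{neyshabur2018} B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
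\bibitem[Sellke(2023)]{sellke2023} M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
\bibitem[Shamir(2026)]{shamir2026} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem[Talagrand(1987)]{talagrand1987} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica}, 1987.
\bibitem[Vershynin(2018)]{vershynin2018} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm_upper}}\label{app_upper}

\textbf{Background.} Let $\cT$ be a bounded subset of a Euclidean space and let $G$ be a standard Gaussian vector in that space. Matrices carry the Frobenius inner product. Define
\[
w(\cT)=\E\sup_{Z\in\cT}\ip GZ,\qquad \Lambda(\cT)=\log\E\exp\Big(\sup_{Z\in\cT}\ip GZ\Big).
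\]
We use the following classical facts \citep[see][]{vershynin2018}.
\begin{itemize}
\item[(F1)] \emph{Sudakov--Fernique.} If $\Phi$ is 1-Lipschitz, then $w(\Phi(\cT))\le w(\cT)$.
\item[(F2)] \emph{Jensen's inequality and Gaussian concentration.} If all points of $\cT$ have norm at most $R$, then $\lambda w(\cT)\le\Lambda(\lambda\cT)\le\lambda w(\cT)+\lambda^2R^2/2$ for all $\lambda>0$.
\item[(F3)] A standard Gaussian $H\times H$ matrix has expected spectral norm at most $2\sqrt H$. For $\varepsilon\le1$, the unit ball and the unit sphere of $\R^k$ have $\varepsilon$-nets of size at most $(3/\varepsilon)^k$.
\item[(F4)] \emph{Majorizing measure theorem} \citep{talagrand1987}. Up to absolute constant factors, $w(\cT)$ equals
\[
\inf\ \sup_{Z\in\cT}\ \sum_{j\ge0}2^{j/2}\dist(Z,\cT_j),
\]
where the infimum is over subsets $\cT_j\subseteq\cT$ with $|\cT_0|=1$ and $|\cT_j|\le2^{2^j}$.
\end{itemize}

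\noindent\textbf{Normalization.} Let $P_i=\prod_{j\le i}(B_j+D_j)$. Replace $x$ by $x/C_1$, $W_i$ by $W_i/(B_i+D_i)$, $\psi_i$ by $\psi_i(C_1P_i\,\cdot)/(C_1P_i)$, and $\ell$ by $\ell(C_1P\,\cdot,y)/(C_1P)$. This preserves the Lipschitz constants of the activations and the loss, and it divides all losses by $C_1P$. The weights become
\begin{equation}\label{eq_normal}
W_i=(1-s_i)V_i+s_i\Delta_i,\qquad \|V_i\|_2\le1,\qquad\|\Delta_i\|_F\le1,
\end{equation}
where $V_i$ is fixed and $\Delta_i$ is free. All inputs and features lie in unit balls. By padding with zero coordinates, which the activations and the loss ignore, we may assume that $d_1=\dots=d_L=H$.

Fix the sample, and let $X\in\R^{d\times n}$ have columns $x_a$. Let $\cZ_k\subseteq\R^{H\times n}$ be the set of possible outputs of layer $k$ on $X$. Its elements have Frobenius norm at most $\sqrt n$. Write $S_k=\sum_{i\le k}s_i$ and $\kappa(t)=\sqrt{t\log(1+t)}$. The function $\kappa$ is increasing, $\kappa(t)\le t$, and $\kappa(at)\le a\kappa(t)$ for $a\ge1$.

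\subsection{Slow growth}

\begin{lemma}\label{lem_contract}
If $\Phi$ is 1-Lipschitz and $\Phi(0)=0$, then $\Lambda(\lambda\Phi(\cT))\le\Lambda(\lambda\cT)$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
By rescaling $\Phi$ and $\cT$, we may take $\lambda=1$. By monotone convergence, we may take $\cT=\{z_1,\dots,z_N\}$ to be finite. For $\beta\ge1$, let $F(u)=(\sum_je^{\beta u_j})^{1/\beta}$ and $p_j=e^{\beta u_j}/\sum_ke^{\beta u_k}$. Then $\partial_j\partial_kF=F\cdot(\beta p_j\mathbf 1_{j=k}-(\beta-1)p_jp_k)$, and so
\[
\sum_{j,k}\ip{z_j}{z_k}\,\partial_j\partial_kF=F\cdot\Big(\sum_jp_j\|z_j\|^2+\frac{\beta-1}2\sum_{j,k}p_jp_k\|z_j-z_k\|^2\Big).
\]
For fixed $u$, the right side does not increase when each $z_j$ is replaced by $\Phi(z_j)$. Let $u_j(t)=\sqrt t\,\ip G{z_j}+\sqrt{1-t}\,\ip{G'}{\Phi(z_j)}$, where $G'$ is an independent standard Gaussian vector. Gaussian integration by parts gives
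\[
\frac{d}{dt}\E F(u(t))=\frac12\,\E\sum_{j,k}\big(\ip{z_j}{z_k}-\ip{\Phi(z_j)}{\Phi(z_k)}\big)\,\partial_j\partial_kF(u(t))\ge0 .
\]
Hence $\E F(u(0))\le\E F(u(1))$. Let $\beta\to\infty$ and use $e^{\max_ju_j}\le F(u)\le N^{1/\beta}e^{\max_ju_j}$.
\end{proof}

The next lemma constructs the prior. Its first step is the Gaussian change of measure familiar from PAC-Bayes bounds. The top singular direction is treated separately so that the prior is supported on contractions.

\begin{lemma}\label{lem_prior}
For $\eta\in(0,1/2]$, there is a measure $\pi$ on $\{A\in\R^{H\times H}:\|A\|_2\le1\}$ with total mass at most $e^{K_\eta}$, where $K_\eta=CH\log(1/\eta)$, such that
\[
\int e^{\ip MA}\,d\pi(A)\ge e^{(1-\eta)\|M\|_F}\qquad\text{for all }M\in\R^{H\times H}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of a matrix $E$ with independent $N(0,1/(256H))$ entries. By (F3) and Markov's inequality, $\gamma(\|E\|_2\le1/4)\ge1/2$. Let $\pi_0$ be the restriction of $2e^{128H}\gamma$ to $\{\|A\|_2\le1\}$. Suppose that $\|R\|_F\le1$ and $\|R\|_2\le3/4$. For any matrix $M'$, the substitution $A=R+E$ gives
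\begin{equation}\label{eq_shift}
\int e^{\ip{M'}A}d\pi_0(A)\ge2e^{\ip{M'}R+128H(1-\|R\|_F^2)}\int_{\|E\|_2\le1/4}e^{\ip{M'-256HR}E}\,d\gamma(E)\ge e^{\ip{M'}R}.
\end{equation}
The last step uses the symmetry $E\mapsto-E$ and $\cosh\ge1$.

Let $\varepsilon=\eta/4$ and fix an $\varepsilon$-net of the unit sphere as in (F3). For $u,v$ in the net, let $\Pi_u=I-uu^\top$ and let $\pi_{u,v}$ be the image of $\pi_0$ under $A\mapsto uv^\top+\Pi_uA\Pi_v$. This map sends contractions to contractions, because
\[
\|(uv^\top+\Pi_uA\Pi_v)z\|^2\le\ip vz^2+\|\Pi_vz\|^2=\|z\|^2 .
\]
Set $\pi=\sum_{u,v}\pi_{u,v}$. Its mass is at most $2e^{128H}(12/\eta)^{2H}\le e^{K_\eta}$.

Write $M=\|M\|_F\bar M$ with $\|\bar M\|_F=1$. Split off the top singular component as $\bar M=\sigma u_0v_0^\top+R$. Then $u_0^\top R=0$, $Rv_0=0$, $\ip{\bar M}R=\|R\|_F^2=1-\sigma^2$, and $\|R\|_2\le1/\sqrt2<3/4$. Choose net points $u,v$ within distance $\varepsilon$ of $u_0,v_0$. We have $u^\top\bar Mv\ge\sigma-2\varepsilon\ge\sigma^2-2\varepsilon$ and
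\[
\|R-\Pi_uR\Pi_v\|_F\le\|(u-u_0)^\top R\|+\|R(v-v_0)\|\le2\varepsilon .
\]
Applying \eqref{eq_shift} with $M'=\Pi_uM\Pi_v$ yields
\[
\log\int e^{\ip MA}d\pi_{u,v}(A)\ge\|M\|_F\big(u^\top\bar Mv+\ip{\bar M}{\Pi_uR\Pi_v}\big)\ge(1-4\varepsilon)\|M\|_F .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_growth}
For every $k$, we have $w(\cZ_k)\le C\kappa(S_k)\sqrt{nH}$.
\end{lemma}

\begin{proof}
For $\cT\subseteq\R^{H\times n}$, let $\cB\cT=\{\Delta Z:\|\Delta\|_F\le1,\ Z\in\cT\}$. Note that $\sup_{\|\Delta\|_F\le1}\ip G{\Delta Z}=\|GZ^\top\|_F$. Lemma \ref{lem_prior} with $M=\lambda GZ^\top$ gives
\[
\exp\Big((1-\eta)\lambda\sup_{Z\in\cT}\|GZ^\top\|_F\Big)\le\int\exp\Big(\lambda\sup_{Z\in\cT}\ip G{AZ}\Big)\,d\pi(A).
\]
Take expectations and apply Lemma \ref{lem_contract} to each map $Z\mapsto AZ$. This shows that
\begin{equation}\label{eq_ball}
\Lambda\big((1-\eta)\lambda\,\cB\cT\big)\le\Lambda(\lambda\cT)+K_\eta .
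\end{equation}
For the first layer, (F1) gives $w(\cZ_1)\le s_1\E\|GX^\top\|_F\le s_1\sqrt{nH}$. For $i\ge2$, with $\psi_i$ acting on columns and $+$ denoting the Minkowski sum,
\begin{equation}\label{eq_mink}
\cZ_i\subseteq\psi_i\big((1-s_i)V_i\cZ_{i-1}+s_i\,\cB\cZ_{i-1}\big).
\end{equation}

\emph{Case $S_k\le1$.} Use \eqref{eq_ball} with $\eta=1/2$ and $\lambda=\sqrt{H/n}$. By (F2), $w(\cB\cZ_{i-1})\le2w(\cZ_{i-1})+C\sqrt{nH}$. Then \eqref{eq_mink} and (F1) give
\[
w(\cZ_i)\le(1+s_i)\,w(\cZ_{i-1})+Cs_i\sqrt{nH}.
\]
Hence $w(\cZ_k)\le Ce^{S_k}S_k\sqrt{nH}$. This suffices, since $t\le\sqrt2\,\kappa(t)$ for $t\le1$.

\emph{Case $S_k>1$.} Let $\eta=1/(1+S_k)$ and $\lambda_1=\sqrt{S_kK_\eta/n}$. For $2\le i\le k$, set
\[
\lambda_i=\frac{\lambda_{i-1}}{1+s_i/S_k},\qquad p_i=\frac{s_i(1+1/S_k)}{1+s_i/S_k}.
\]
Then $0\le p_i\le\min\{1,2s_i\}$ and $\lambda_k\ge\lambda_1/e$. Moreover,
\[
\lambda_i(1-s_i)=(1-p_i)\lambda_{i-1},\qquad\lambda_is_i=p_i(1-\eta)\lambda_{i-1}.
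\]
By \eqref{eq_mink}, Lemma \ref{lem_contract}, H\"older's inequality and \eqref{eq_ball},
\begin{align*}
\Lambda(\lambda_i\cZ_i)&\le(1-p_i)\,\Lambda(\lambda_{i-1}V_i\cZ_{i-1})+p_i\,\Lambda\big((1-\eta)\lambda_{i-1}\cB\cZ_{i-1}\big)\\
&\le\Lambda(\lambda_{i-1}\cZ_{i-1})+2s_iK_\eta .
\end{align*}
Summing over $i$ and applying (F2) at both ends gives
\[
\frac{\lambda_1}e\,w(\cZ_k)\le\lambda_1\sqrt{nH}+\frac{\lambda_1^2n}2+2S_kK_\eta .
\]
Since $S_kK_\eta=CH\kappa(S_k)^2$ and $\kappa(S_k)\ge\kappa(1)$, the claim follows.
\end{proof}

\subsection{Collapse of the features}

The next lemma is similar in spirit to bounds on the dimension of an attractor through volume contraction \citep{douady1980}. Our maps are not smooth and each layer may contract very little, so we measure the size of a point cloud with a Gaussian kernel.

\begin{lemma}\label{lem_collapse}
Fix weights of the form \eqref{eq_normal} and a layer $k$. Suppose that $\varepsilon\in(0,1]$ satisfies $8\varepsilon^{-9/4}\le e^{S_k/4}$. Then the image of the unit ball under the first $k$ layers contains at most $8e^4\varepsilon^{-3/2}$ points with pairwise distances at least $\varepsilon$.
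\end{lemma}

\begin{proof}
Let $z_1,\dots,z_m\in\R^p$ be any points. For a positive definite matrix $\Omega$, define $J(\Omega)=\sum_{a,b}\exp(-(z_a-z_b)^\top\Omega(z_a-z_b))$. The formula for the characteristic function of $N(0,2\Omega)$ gives
\[
\sqrt{\det\Omega}\;J(\Omega)=(4\pi)^{-p/2}\int e^{-\zeta^\top\Omega^{-1}\zeta/4}\,\Big|\sum_ae^{\mathrm i\ip\zeta{z_a}}\Big|^2d\zeta .
\]
It follows that
\begin{equation}\label{eq_fourier}
\Omega\succeq\Omega'\succ0\quad\Longrightarrow\quad J(\Omega)\ge\sqrt{\det\Omega'/\det\Omega}\;J(\Omega').
\end{equation}

Now take $m$ inputs $z_a^0$ in the unit ball whose features at layer $k$ are $\varepsilon$-separated. Let $z_a^i$ be their features at layer $i$, and define
\[
Q_i(\theta)=\frac1{m^2}\sum_{a,b}\exp\big(-\theta\|z_a^i-z_b^i\|^2\big).
\]
Let $0\le t\le s_i/4$ and $u=z_a^{i-1}-z_b^{i-1}$. By convexity of the squared norm, and then by $\|\Delta_iu\|\le\|u\|$,
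\[
\|z_a^i-z_b^i\|^2\le(1-s_i)\|u\|^2+s_i\|\Delta_iu\|^2\le(1-t)\|u\|^2+t\|\Delta_iu\|^2 .
\]
Apply \eqref{eq_fourier} to the points $z_a^{i-1}$, with $\Omega'=(1-t)\theta I$ and $\Omega=\Omega'+t\theta\Delta_i^\top\Delta_i$. Since $\|\Delta_i\|_F\le1$ and $t\le1/4$,
\[
\frac{\det\Omega}{\det\Omega'}=\det\Big(I+\frac t{1-t}\Delta_i^\top\Delta_i\Big)\le e^{t/(1-t)}\le e^{4t/3}\le(1-t)^{-4/3}.
\]
Therefore $Q_i(\theta)\ge(1-t)^{2/3}\,Q_{i-1}((1-t)\theta)$.

Let $\tau=8\varepsilon^{-9/4}$. We have $\prod_{i\le k}(1-s_i/4)\le e^{-S_k/4}\le1/\tau\le1$. By continuity, there are $t_i\in[0,s_i/4]$ with $\prod_{i\le k}(1-t_i)=1/\tau$. Iterating the last inequality with these values gives
\[
Q_k(\tau)\ge\tau^{-2/3}Q_0(1)\ge\tfrac14e^{-4}\varepsilon^{3/2}.
\]
On the other hand, separation gives $Q_k(\tau)\le1/m+\exp(-8\varepsilon^{-1/4})$. The function $v^6e^{-8v}$ decreases for $v\ge1$, so $\exp(-8\varepsilon^{-1/4})\le e^{-8}\varepsilon^{3/2}\le\frac18e^{-4}\varepsilon^{3/2}$. Thus $1/m\ge\frac18e^{-4}\varepsilon^{3/2}$.
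\end{proof}

\subsection{Combining the two steps}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
In the normalized problem, let $\mathcal V\subseteq\R^n$ be the set of vectors $(\ell(f_W(x_a),y_a)-\ell(0,y_a))_{a\le n}$ for $W\in\cW$. We claim that for every sample,
\begin{equation}\label{eq_claim}
w(\mathcal V)\le C\min\{S,1\}\,\kappa(\Sup)\sqrt{nH}.
\end{equation}
This implies the theorem. Indeed, symmetrization and the comparison of Rademacher with Gaussian averages give $\E\sup_W[\cL(f_W)-\hat\cL(f_W)]\le\sqrt{2\pi}\,\E w(\mathcal V)/n$. Undoing the normalization multiplies this by $C_1P$, and \eqref{eq_gamma} yields the bound in expectation. Changing one sample changes the supremum by at most $C_2/n$, so McDiarmid's inequality gives \eqref{eq_upper}.

To prove \eqref{eq_claim}, let $q=1+\log(1+n/H)$, so that $\Sup=\min\{1+S,q\}$. By (F1) and Lemma \ref{lem_growth},
\[
w(\mathcal V)\le w(\cZ_L)\le C\kappa(S)\sqrt{nH}.
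\]
This proves \eqref{eq_claim} for $S\le1$, because $\kappa(S)\le S$ and $\Sup\ge1$. It also proves it for $1<S\le14q$, because then $S\le14\Sup$.

Suppose now that $S>14q$, so that $\Sup=q$. Let $k$ be the first layer with $S_k\ge14q$. Then $S_k\le15q$, and Lemma \ref{lem_growth} gives $w(\cZ_k)\le C\kappa(q)\sqrt{nH}$. For $Z\in\cZ_k$ with columns $z_a$, define
\[
F(Z)=\Big\{\big(\ell(\varphi(z_a),y_a)-\ell(0,y_a)\big)_{a\le n}\ :\ \varphi:\R^H\to\R^H\text{ is 1-Lipschitz},\ \varphi(0)=0\Big\}.
\]
This set contains $0$ and lies in $[-1,1]^n$. The layers after $k$ compose to such a map $\varphi$. Hence $\mathcal V\subseteq\cT:=\bigcup_{Z\in\cZ_k}F(Z)$.

\emph{Covering $F(Z)$.} Let $\varepsilon_0=e^{-4q/7}$. Since $q\ge1$, we have $8\varepsilon_0^{-9/4}=8e^{9q/7}\le e^{7q/2}\le e^{S_k/4}$. Fix $\varepsilon\in[\varepsilon_0,1]$. By Lemma \ref{lem_collapse}, a maximal $\varepsilon$-separated set of columns of $Z$ has at most $C\varepsilon^{-3/2}$ elements. Group the maps $\varphi$ by rounding their values on these columns to an $\varepsilon$-net of the unit ball of $\R^H$. Two maps in the same group differ by at most $4\varepsilon$ on every column. Thus $F(Z)$ splits into at most
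\[
\exp\big(CH\varepsilon^{-3/2}\log(3/\varepsilon)\big)\le\exp\big(CH\varepsilon^{-7/4}\big)
\]
pieces of diameter at most $4\varepsilon\sqrt n$.

The last bound extends to $\varepsilon<\varepsilon_0$. By (F3) in $\R^n$, each piece at scale $\varepsilon_0$ splits into at most $(6\varepsilon_0/\varepsilon)^n$ pieces of diameter at most $4\varepsilon\sqrt n$. Since $n\le He^q=H\varepsilon_0^{-7/4}$, we have $n\log(6\varepsilon_0/\varepsilon)\le CH\varepsilon^{-7/4}$.

Consequently, for each $j\ge0$ there is a set $F_j(Z)\subseteq F(Z)$ of size at most $2^{2^j}$ that approximates every point of $F(Z)$ within
\[
r_j=C\sqrt n\,\min\big\{1,(H2^{-j})^{4/7}\big\}.
\]
Because $4/7>1/2$, we have $\sum_j2^{j/2}r_j\le C\sqrt{nH}$.

\emph{Chaining.} By (F4), there are sets $\mathcal A_j\subseteq\cZ_k$ with $|\mathcal A_j|\le2^{2^j}$ and $\sum_j2^{j/2}\dist(Z,\mathcal A_j)\le Cw(\cZ_k)$ for all $Z\in\cZ_k$. Let $\cT_0=\{0\}$ and $\cT_{j+1}=\bigcup_{Z'\in\mathcal A_j}F_j(Z')$, so that $|\cT_{j+1}|\le2^{2^{j+1}}$. Take a point of $\cT$ generated by $Z$ and $\varphi$. Keeping $\varphi$ and replacing $Z$ by $Z'$ moves this point by at most $\|Z-Z'\|_F$. Its distance to $\cT_{j+1}$ is therefore at most $\dist(Z,\mathcal A_j)+r_j$. Its distance to $\cT_0$ is at most $\sqrt n$. Applying (F4) again,
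\[
w(\mathcal V)\le w(\cT)\le C\big(w(\cZ_k)+\sqrt{nH}\big)\le C\kappa(q)\sqrt{nH}.
\]
This proves \eqref{eq_claim}.
\end{proof}

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

\textbf{Background.} We use three standard tools.

\emph{Codes.} If $8$ divides $N$, there is an encoding $\mathrm{enc}:\{0,1\}^{N/8}\to\{0,1\}^N$ under which distinct messages differ in at least $N/4$ positions. This follows by greedy selection, since Hoeffding's inequality shows that a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of the cube. We call $v_b=(2\,\mathrm{enc}(b)-\mathbf 1)/\sqrt N$ a \emph{unit codeword}. Distinct unit codewords have inner product at most $1/2$, and hence distance at least $1$.

\emph{Random signs.} If $k\le n$ and $(j_a,\sigma_a)_{a\le n}$ are independent and uniform on $\{1,\dots,k\}\times\{\pm1\}$, then
\begin{equation}\label{eq_signs}
\E\sum_{j=1}^k\Big|\sum_{a:\,j_a=j}\sigma_a\Big|\ge\frac{\sqrt{nk}}2 .
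\end{equation}
Indeed, each inner sum $Y$ has $\E Y^2=n/k\ge1$ and $\E Y^4\le4(n/k)^2$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$.

\emph{Kirszbraun's theorem.} A 1-Lipschitz map from a subset of $\R^H$ to $\R^H$ extends to a 1-Lipschitz map on $\R^H$. Thus a finite list of prescribed transitions $z\mapsto z'$ that increases no pairwise distance and no norm is realized by a 1-Lipschitz map fixing $0$.

\medskip
We work in the normalization \eqref{eq_normal} with $V_i=I$. Let $N=8\lfloor(H-1)/24\rfloor\ge H/4$ and $m=N/8$. We write a vector in $\R^H$ as
\[
(o,\xi,r,\mu)\in\R\times\R^N\times\R^N\times\R^N,
\]
and leave any further coordinates unused. The four blocks are called the output, the tag, the register and the memory. Let $e_0$ be the unit vector of the output coordinate.

In both constructions below, the loss takes values in $[0,2]$ and $\cL(f_W)=1$ for every $W\in\cW$. The generalization error of every minimizer is then $\max_{W\in\cW}[1-\hat\cL(f_W)]$. It therefore suffices to exhibit networks with small training loss. Undoing the normalization multiplies the error by $C_1P$.

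\subsection{Memorization at one scale}

\begin{lemma}\label{lem_one}
There is a normalized instance whose expected generalization error is at least $c\,g\sqrt{H/n}$, where $g=\Gamma/P$.
\end{lemma}

\begin{proof}
The input is always $e_0$. The label $y=(j,\beta)$ is uniform on $\{1,\dots,m\}\times\{0,1\}$, which we identify with a finite subset of $\R$. Following \citet{feldman2016}, define the convex 1-Lipschitz functions
\[
\varphi_y(r)=\max\Big\{0,\ \max_{b\in\{0,1\}^m:\,b_j=\beta}\ip r{v_b}-\frac g4\Big\},\qquad\bar\varphi=\E_y\varphi_y .
\]
Let $\psi_i$ be the identity for $i<L$, and set
\[
\psi_L(o,\xi,r,\mu)=\frac{(\bar\varphi(r),0,r,0)}{\sqrt2},\qquad\ell\big((o,\xi,r,\mu),y\big)=1+\frac{\varphi_y(\sqrt2\,r)-\sqrt2\,o}2 .
\]
Both maps are 1-Lipschitz, $\psi_L(0)=0$, and $\ell$ is convex. A network whose register equals $r$ before the last activation has loss $1+(\varphi_y(r)-\bar\varphi(r))/2$. This lies in $[0,2]$ and has mean $1$.

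For $b\in\{0,1\}^m$, let $u=(1,0,v_b,0)/\sqrt2$ and take $\Delta_i=uu^\top$ in every layer. The product of the weight matrices is $(1-g)I+g\,uu^\top$, so the register before the last activation is $r=gv_b/2$. Then $\varphi_{(j,\beta)}(r)=\frac g4\mathbf 1_{b_j=\beta}$. The loss is $1+g/16$ if $b_j=\beta$, and $1-g/16$ otherwise. Choose each $b_j$ to minimize the training loss. By \eqref{eq_signs}, the expected error is at least $\frac g{32}\sqrt{m/n}$.
\end{proof}

\subsection{Memorization at many scales}

\begin{lemma}\label{lem_many}
Let $T\ge1$ be an integer with $T\le S$ and $4\cdot64^T\le\min\{H,\ n/H,\ 1/\max_is_i\}$. There is a normalized instance whose expected generalization error is at least $c\sqrt{TH/n}$.
\end{lemma}

The network runs in $T$ stages. Stage $t$ stores about $64^tH$ bits in the output at amplitude about $8^{-t}/\sqrt T$, so each stage adds about $\sqrt{H/(Tn)}$ to the error. The bits are encoded first along rows and then along columns, as in a product code \citep{elias1954}.

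\begin{proof}
For $t=1,\dots,T$, set
\[
\omega=\frac1{\sqrt T},\qquad K_t=64^t,\qquad n_t=\frac{mK_t}8,\qquad\varepsilon_t=\frac{\omega\,8^{-t}}{256}.
\]
The assumptions give $K_T\le N$, $m\ge8$, $n_T\le m^2\le2^m$ and $n_T\le n$. Each $n_t$ divides $n_T$.

\emph{Step 1: the data.} Choose distinct unit codewords $u_0,\dots,u_{n_T-1}\in\R^N$. The input is $(1/2,u_j/2,0,0)$ with $j$ uniform. The label $y$ is an independent uniform sign. The loss is $1-y\,o$, which is linear, 1-Lipschitz, and has mean $1$ for every network.

A \emph{message} is a tuple $b=(b^1,\dots,b^T)$ of matrices $b^t\in\{0,1\}^{m\times K_t/8}$. Number the $n_t$ entries of $b^t$ from $0$. Let $b^t(j)$ be entry number $j\bmod n_t$, and let $h_t(j)$ be the index of its row. Let $E^t\in\{0,1\}^{m\times K_t}$ be obtained by encoding each row of $b^t$. The weights below depend on the message, while the activations do not.

\emph{Step 2: the target outputs.} For $\beta\in\{0,1\}^t$, let $\val(\beta)=\sum_{l\le t}2^{t-l}\beta_l$. Define $O_0=1/2$ and, for $\beta\in\{0,1\}^{t-1}$,
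\begin{equation}\label{eq_O}
O_t(\beta,\beta_t)=O_{t-1}(\beta)-\varepsilon_t\big(\val(\beta)+1-\beta_t\big).
\end{equation}
The decrement lies in $[0,2^{t-1}\varepsilon_t]$, so $1/4\le O_t\le O_{t-1}\le1/2$. The function $O_t$ is affine in the bits. The coefficient of $\beta_l$ is
\[
\varepsilon_l-\sum_{l'=l+1}^t2^{l'-1-l}\varepsilon_{l'}\ \in\ \big[\tfrac56\varepsilon_l,\ \varepsilon_l\big].
\]
Since $\sum_{l'>l}\varepsilon_{l'}\le\varepsilon_l/7$, the function $O_t$ is strictly increasing in $\val$.

\emph{Step 3: the weights.} Stage $t$ consists of $K_t$ rounds. Each round is a run of consecutive layers with $\sum_is_i\in[1/(4K_t),1/(2K_t)]$. Such runs can be chosen greedily from the first layer on, since $s_i\le1/(4K_T)$ and all stages together use at most $T/2\le S$.

In round $k$ of stage $t$, let $v\in\R^N$ be the unit codeword of column $k$ of $E^t$, and use
\[
\Delta_i=\big(\sqrt{1-\omega^2},\,0,\,\omega v,\,0\big)\,e_0^\top .
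\]
This matrix has Frobenius norm $1$. The matrix $W_i$ multiplies $\xi$ and $\mu$ by $1-s_i$ and maps $r$ to $(1-s_i)r+s_i\omega\,o\,v$. It multiplies $o$ by a factor in $[1-s_i\omega^2,1]$ that does not depend on the message. Over all stages, these last factors have product at least $1-\omega^2T/2=1/2$. Over one stage, the factors $1-s_i$ have product at least $1/2$.

The activations are the identity, except at the last layer of each round. There we apply the \emph{read} map of Step 4. In the last round of a stage, we follow it by the \emph{fold} map of Step 5. After stage $T$, we use $\Delta_i=e_0e_0^\top$ and identity activations, which leave $o$ unchanged.

Fix a stage $t$, and write $K=K_t$ and $a=\omega/(128K)$. We maintain the following invariant. After $k$ rounds of this stage, and before the fold, the state for message $b$ and input $j$ is
\begin{equation}\label{eq_inv}
o=\alpha\,O_{t-1}\big(b^1(j),\dots,b^{t-1}(j)\big),\quad\xi=\theta u_j,\quad r=0,\quad\mu_l=a_l\big(2E^t_{h_t(j),l}-1\big)\ \text{ for } l\le k,
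\end{equation}
with $\mu_l=0$ for $l>k$. The numbers $\alpha\in[1/2,1]$, $a_l\in[a/2,a]$ and $\theta$ change with the layer but do not depend on $(b,j)$. We require $\theta\ge4\cdot8^{-t}$ at the start of the stage. The input satisfies this for $t=1$ and $k=0$.

Each read multiplies the tag by $\sqrt{1-1/K}$, and $(1-1/K)^{K/2}\ge1/2$. Together with the factors $1-s_i$, this shows that $\theta\ge8^{-t}=K^{-1/2}$ until the fold.

\emph{Step 4: the read map.} Just before the last activation of round $k$, the register equals $\rho\,O_{t-1}\,v$. Here $O_{t-1}$ is evaluated as in \eqref{eq_inv}, and $\rho$ does not depend on $(b,j)$. By Step 3,
\[
\rho\ge\omega\cdot\frac1{4K}\cdot\frac12\cdot\frac12=8a .
\]
Thus $\|r\|\ge2a$. If two such states have different codewords $v\ne v'$, and values $O,O'\ge1/4$ of $O_{t-1}$, then
\[
\|r-r'\|^2\ge\rho^2(O^2+O'^2-OO')\ge\rho^2\,OO'\ge4a^2 .
\]

For each $(b,j)$, we prescribe the following transition. It erases $r$, multiplies $\xi$ by $\sqrt{1-1/K}$, and writes $a(2E^t_{h_t(j),k}-1)$ into $\mu_k$, which was zero. This increases no norm, because $\|r\|\ge2a$. For two pairs $(b,j)$ and $(b',j')$, the squared distance changes by
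\[
-\frac{\|\xi-\xi'\|^2}K-\|r-r'\|^2+4a^2\cdot\mathbf 1\{\text{the written signs differ}\}.
\]
Suppose that the signs differ. If $j\ne j'$, then $\|\xi-\xi'\|^2/K\ge K^{-2}\ge4a^2$. If $j=j'$, the two messages give different $k$-th columns of $E^t$, so $v\ne v'$ and $\|r-r'\|^2\ge4a^2$. Hence no distance increases, and Kirszbraun's theorem provides the read map. The written value shrinks by a factor of at most $2$ during the rest of the stage, so \eqref{eq_inv} is preserved.

\emph{Step 5: the fold map.} After round $K$, we prescribe the transition that erases $\mu$, halves $\xi$, and replaces $o$ by $\alpha\,O_t(b^1(j),\dots,b^t(j))$. It increases no norm, since $0<O_t\le O_{t-1}$. Consider two pairs $(b,j)$ and $(b',j')$. Denote their bit strings by $(\beta,\beta_t)$ and $(\beta',\beta_t')$, where $\beta,\beta'\in\{0,1\}^{t-1}$.

First suppose that $\beta\ne\beta'$, say $\val(\beta)\ge\val(\beta')+1$. By the monotonicity of $O_t$ and by \eqref{eq_O},
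\[
0<O_t(\beta,\beta_t)-O_t(\beta',\beta_t')\le O_{t-1}(\beta)-O_{t-1}(\beta').
\]
So the distance increases in no block. The same holds if $\beta=\beta'$ and $\beta_t=\beta_t'$.

In the remaining case, $\beta=\beta'$ and $\beta_t\ne\beta_t'$. The squared distance in the output coordinate then grows by at most $\varepsilon_t^2$. If $j\ne j'$, halving the tag reduces the squared distance by at least $\frac34\theta^2\ge\varepsilon_t^2$. If $j=j'$, the matrices $b^t$ and $b'^t$ differ in row $h_t(j)$. The encodings of that row differ in at least $K/4$ positions, so erasing the memory reduces the squared distance by at least $Ka^2/4=\varepsilon_t^2$.

Hence no distance increases, and Kirszbraun's theorem provides the fold map. The new tag scale is at least $8^{-t}/2=4\cdot8^{-(t+1)}$. Thus \eqref{eq_inv} holds at the start of the next stage.

\emph{Step 6: the generalization error.} By Step 2, the final output coordinate for message $b$ and input $j$ has the form
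\[
o_*+\sum_{t=1}^Tg_t\,\big(2b^t(j)-1\big),\qquad g_t\ge\frac12\cdot\frac12\cdot\frac56\,\varepsilon_t\ge\frac{\varepsilon_t}5,
\]
where $o_*$ and $g_t$ do not depend on $(b,j)$. The term $o_*$ has zero expected correlation with the labels. All entries of $b^1,\dots,b^T$ can be chosen separately, and $j\bmod n_t$ is uniform. By \eqref{eq_signs},
\[
\E\max_{W\in\cW}\big[1-\hat\cL(f_W)\big]\ge\sum_{t=1}^T\frac{\varepsilon_t}{10}\sqrt{\frac{n_t}n}=\frac{T\omega}{2560}\sqrt{\frac m{8n}}\ge c\sqrt{\frac{TH}n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
If $\Slo<7$, apply Lemma \ref{lem_one}. Otherwise let $T=\lfloor(\Slo-1)/6\rfloor\ge\Slo/13$. Then $T\le S$ and $4\cdot64^T\le e^{6T}\le e^{\Slo-1}$, so Lemma \ref{lem_many} applies. Undoing the normalization and using $P\ge\Gamma$ completes the proof.
\end{proof}

\end{document}
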